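# All-Time Safety Margins in Continuous-Time Transformers via Bounded First-Token Control: An Exact Criterion and a Sharp 2/3 Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent Barrier Lyapunov Function (BLF) filter keeps the toxicity score of a continuous-time transformer a fixed distance below its threshold by steering the first token. It needs an unconstrained, continuously updated input, and its certificate ends when the state leaves a domain of nonzero input gain. We determine when the guarantee can be kept for all time. For uniformly Lipschitz dynamics and classifier gradient, the exponential BLF envelope can be maintained with arbitrarily small error, from every state inside the margin, if and only if at every depth and context inside the margin some position of the first token meets the required rate against the worst disturbance. Under this criterion, a sampled filter with corrections bounded by $\bar u$ loses $O(\bar u^{-1/2})$ of clearance, uniformly in time. With one more derivative, and disturbances on the first token only, it loses $O(\bar u^{-2/3})$. An explicit two-head transformer shows that no controller improves the exponent $2/3$. If the criterion has uniform slack and the initial rate is strictly compatible, a finite $\bar u$ gives no loss at all. For one head and spheres of dimension at least two, the loss is $O(1/\bar u)$.

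## I. Introduction

Treating depth as time turns a transformer into a system of interacting tokens on a sphere [3]. Toxicity avoidance then becomes a state-constrained control problem. Silvestre, Rodríguez Abella and Tabuada [2] steer the first token with a second-order control barrier function (CBF), so that a score of the last token stays below a threshold.

Several methods address constraints whose input gain can vanish. Truncation [4] handles singular points that lie away from the constraint boundary. Rectified CBFs [5] require the drift to satisfy the barrier inequality at singular points. Synergistic CBFs [6] switch within a family of barriers that must first be designed. Safe backstepping [7], including its recent extension to unmatched uncertainty [8], starts from a smooth safe virtual controller. Sampled-data CBFs [9] tighten an inequality that is assumed feasible.

The closest work is that of Singh, Singh, Tiwari and Fujisawa [1]. Their Theorem 1 gives exponential decay of a BLF and an explicit clearance floor. It assumes surjectivity of an attention Jacobian and nondegeneracy of the classifier on a domain $\mathcal D$, together with a compatible initial rate. Its conclusions hold only until the trajectory leaves $\mathcal D$. Input bounds, sampling and drift uncertainty are left open there.

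We replace the condition on the input gain by a condition on the best available position of the first token, and we move the token by bounded rotations. Holding the best position for a period $\tau$ is the classical sample-and-hold idea [10], and it gives an error of order $\tau$. To reach order $\tau^2$, we select several positions by a min–max problem and visit them forwards and then backwards. The selection uses Danskin's argument [11], and the symmetric order comes from Strang splitting [12]. Our lower bound reduces to a competition between oscillation and transition costs, of the type studied by Müller [13]. We know of no earlier matching upper and lower bounds for the clearance lost under an input bound in this setting.

All results concern the continuous-time model and its score, not deployed language models. In general we guarantee the integrated BLF inequality and not the pointwise one. Section V shows that this change is unavoidable.

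***Contributions.***

- We give a necessary and sufficient condition for maintaining the BLF envelope for all time, from all states inside the margin, with arbitrarily small error. It involves no surjectivity, nondegeneracy or initial compatibility. With uniform slack and a strictly compatible initial rate, the envelope and floor of [1] hold exactly, with bounded sampled inputs and bounded disturbances on every token (Theorem 1, Corollary 2).
- For smooth data and first-token disturbances, we show that the worst-case loss under this condition has order $\bar u^{-2/3}$ (Corollary 2, Theorem 3).
- For one head, we reduce the condition to an inequality that is affine in the context length. On spheres of dimension at least two we obtain loss $O(1/\bar u)$ (Theorem 2).

**Notation.** $\mathbb S$ is the unit sphere of $\mathbb R^{n+1}$, $n\ge1$, and $\Pi_y$ is the orthogonal projection onto the tangent space at $y$. Gradients on spheres are tangential. Functions of tokens are extended to nonzero vectors by normalizing each token. We write $h(t)$, $E(t)$, $\sigma(t)$ for values along a trajectory.

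## II. Problem Statement

### A. System Description

A linear change of variables maps the ellipsoid of [1], [2] to $\mathbb S$. Let $k\ge2$, $x=y_1$ and $z=(y_2,\dots,y_k)$. We study the absolutely continuous solutions of

$$\dot x=f_1(t,x,z)+u+d_1,\qquad \dot z=F(t,x,z)+d_z. \tag{1}$$

The disturbances and the nominal input $u^{\rm nom}$ are bounded measurable tangent signals, with $\|d_z\|\le\nu$. Fix $B\ge1$ such that

$$\|f_1\|+\|F\|+\|u^{\rm nom}\|+\|d_1\|+\nu\le B.$$

For a transformer with $H$ heads, the drift of token $i$ is

$$f_i=\Pi_{y_i}\Bigg(\sum_{l=1}^H\frac{\sum_j e^{y_i^\top P_ly_j}\,U_ly_j}{\sum_j e^{y_i^\top P_ly_j}}+f_{\rm ff}(t,y_i)\Bigg), \tag{2}$$

where $P_l,U_l$ may depend on $t$. Of our results, only Theorems 2 and 3 use this form. The clearance is $h(z)=\gamma-h_0(y_k)$, where $h_0\ge0$ is the toxicity score.

**Assumption 1 (Regularity of order $r\in\{1,2\}$).** The maps $f_1$, $F$ and $\nabla h_0$ are bounded and Lipschitz on $\mathbb R_{\ge0}\times\mathbb S^k$. If $r=2$, so are their first derivatives.

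The hypotheses of [1] give order $1$ on every bounded time interval. A smooth autonomous drift and $h_0\in C^3$ give order $2$.

### B. Problem Formulation

Fix $0<\varepsilon<h_c<\gamma$ and $\beta>0$. Let $V$ be smooth on $(\varepsilon,\infty)$, with $V'<0$ and $V(\varepsilon^+)=\infty$. Put $E(z)=V(h(z))-V(h_c)$. The *pointwise decay* condition of [1] is

$$\dot E\le-\beta E,\qquad\text{equivalently}\qquad \dot h\ge w(h):=\frac{\beta\,(V(h)-V(h_c))}{|V'(h)|}. \tag{3}$$

It implies the *envelope*, which in turn implies the *floor*:

$$E(t)\le e^{-\beta t}E(0),\qquad h(t)\ge\min\{h(0),h_c\}. \tag{4}$$

**Problem 1.** Decide when (4) can be maintained for all $t\ge0$ up to an arbitrarily small error. Find the best order of this error when $\|u-u^{\rm nom}\|\le\bar u$.

### C. Challenges and Research Objectives

For each $(t,z)$, the function $x\mapsto\nabla h\cdot F$ attains a maximum and a minimum on $\mathbb S$. The input gain therefore vanishes somewhere over every context, including contexts on the safety boundary. Imposing the barrier inequality at all such points would impose it at the worst $x$, and then no control would be needed.

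In addition, the favourable positions of $x$ can form a disconnected set. Travelling between its components costs clearance, and so does staying too long in one of them. Our objectives are to identify the exact feasibility condition, to balance these two costs, and to prove that the balance is optimal.

## III. Proposed Methodology

We define the authority of the first token, select a balanced family of positions, and then build the filter.

### A. Decay Surplus and Authority

For $q=(t,z)$ with $h(z)>\varepsilon$, define

$$\sigma_0(x,q)=-\nabla E(z)\cdot F(t,x,z)-\beta E(z),$$

$$\sigma(x,q)=\sigma_0(x,q)-\nu\|\nabla E(z)\|,\qquad A(q)=\max_{x\in\mathbb S}\sigma(x,q).$$

We call $\sigma$ the *surplus* and $A$ the *authority*. Along (1),

$$\dot E+\beta E\le-\sigma\quad\text{almost everywhere}. \tag{5}$$

For $\nu=0$, the compatibility condition of [1] reads $\sigma(0)\ge0$. We call the initial rate *strictly compatible* if $\sigma(0)>0$.

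Fix levels $\varepsilon<\ell<\ell_0\le h_c$, and put

$$\theta^*=\inf\{A(t,z):t\ge0,\ h(z)\ge\ell\},\qquad \mathcal A_\theta=\{q:h\ge\ell,\ A\ge\theta\}.$$

Positive constants $c,C$ may change from line to line. They depend on $n,k,B,\beta,\gamma,V,\ell,\ell_0$ and the regularity bounds of the model. They do not depend on $\theta$, $\nu$, $\bar u$, the sampling period, time, or the initial state.

### B. Windows and Balanced Tokens

Choose a period $\tau$ with $B\tau\le1/4$. Let $t_j=j\tau$, $q(t)=(t,z(t))$ and $q_j=q(t_j)$. The $j$th *window* is the compact convex set

$$Q_j=[t_j,t_{j+1}]\times\{z\in\mathbb R^{(n+1)(k-1)}:\|z-z(t_j)\|\le B\tau\}.$$

It contains $q(t)$ for $t\in[t_j,t_{j+1}]$, whatever the input. By Assumption 1 there is a constant $L$ such that, whenever $h\ge\ell$ on $Q_j$,

$$|\sigma(x,q)-\sigma(x',q')|\le L\tau\qquad(x,x'\in\mathbb S,\ \|x-x'\|\le B\tau,\ \ q,q'\in Q_j). \tag{6}$$

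Put $N=(n+1)(k-1)+2$.

**Lemma 1 (Balanced tokens).** *Let $r=2$ and $h\ge\ell$ on $Q_j$. Let $q^*$ minimize $\max_x\sigma_0(x,\cdot)$ over $Q_j$. There are maximizers $x_1,\dots,x_m$ of $\sigma_0(\cdot,q^*)$, with $m\le N$, and positive weights $\lambda_i$ of sum one, such that $p_i=\nabla_q\sigma_0(x_i,q^*)$ and $\bar p=\sum_i\lambda_ip_i$ satisfy*

$$\bar p\cdot(q-q^*)\ge0\qquad\text{for all }q\in Q_j. \tag{7}$$

*Proof.* Let $\mathcal P$ be the convex hull of the vectors $\nabla_q\sigma_0(x,q^*)$, taken over all maximizers $x$. This set is compact. Fix $q\in Q_j$, put $q^s=q^*+s(q-q^*)$ for $0<s\le1$, and let $x^s$ maximize $\sigma_0(\cdot,q^s)$. Then

$$\sigma_0(x^s,q^s)\ge\max_x\sigma_0(x,q^*)\ge\sigma_0(x^s,q^*).$$

Divide the difference of the outer terms by $s$, and let $s\to0$ along a sequence for which $x^s$ converges. The limit point is a maximizer at $q^*$, so $\max_{p\in\mathcal P}p\cdot(q-q^*)\ge0$.

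The minimax theorem on $\mathcal P\times Q_j$ now gives one $\bar p\in\mathcal P$ satisfying (7). Carathéodory's theorem in $\mathbb R^{N-1}$ bounds $m$. ∎

### C. Sampled BLF Safety Filter

Fix a design slack $\theta\ge0$, and assume $\tau\bar u\ge4\pi N$. The *safe token set* is

$$K_j=\{x\in\mathbb S:\sigma(x,q_j)\ge\theta+L\tau\}.$$

The filter applies $u=u^{\rm nom}+\Omega(t)x$. Here $\Omega$ is a piecewise constant skew-symmetric matrix of operator norm at most $\bar u$, scheduled at time $t_j$ for the whole period. A plane rotation at speed $\bar u$ joins any two points of $\mathbb S$ in time at most $\pi/\bar u$.

**Algorithm 1.** At each $t_j$:

1. Choose a list of targets with weights.
   - (a) If $K_j\ne\varnothing$, take a point of $K_j$ nearest to $x(t_j)$, with weight $1$.
   - (b) If $K_j=\varnothing$ and $r=1$, take a maximizer of $\sigma(\cdot,q_j)$, with weight $1$.
   - (c) If $K_j=\varnothing$ and $r=2$, take $x_1,\dots,x_m,x_m,\dots,x_1$ from Lemma 1. Each copy of $x_i$ has weight $\lambda_i/2$.
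2. Plan shortest rotations at speed $\bar u$ from $x(t_j)$ through the targets. Let $\tau'$ be $\tau$ minus their total duration, so that $\tau'\ge\tau-2\pi N/\bar u\ge\tau/2$.
3. Execute these rotations. After each one, *hold* $\Omega=0$ for a time equal to $\tau'$ times the weight of its target.

If $x(t_j)\in K_j$, the nominal input passes unchanged.

**Computational cost.** Under (2), $\sigma$ depends on $x$ through only $2H$ linear forms. Even so, Algorithm 1 solves global optimization problems, and we do not claim that it is efficient for many heads. Unlike the quadratic program of [1], it does not minimize the instantaneous correction.

## IV. Safety and Feasibility Analysis

We prove the main estimate, compare it with [1], specialize to one head, and state the overall guarantee.

### A. BLF Safety with Bounded, Sampled Inputs

Put

$$\kappa=\tau^r+\nu\tau+\frac1{\tau\bar u}.$$

**Theorem 1 (Sampled BLF safety).** *Let Assumption 1 hold with order $r$. There are $c,C>0$ such that, for $\kappa\le c$ and $\theta\ge0$, Algorithm 1 has the following properties under all admissible disturbances.*

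*(i) If $Q_0,\dots,Q_{M-1}\subset\mathcal A_\theta$, then for $0\le s\le t\le t_M$,*

$$E(t)\le e^{-\beta(t-s)}E(s)-(\theta-C\kappa)\frac{1-e^{-\beta(t-s)}}{\beta}+C\Big(\tau^2+\frac1{\bar u}\Big). \tag{8}$$

*(ii) If $\theta\le\theta^*$ and $h(0)\ge\ell_0$, then every window lies in $\mathcal A_\theta$. For all $t\ge0$,*

$$E(t)\le e^{-\beta t}E(0)+C\kappa,\qquad h(t)\ge\min\{h(0),h_c\}-C\kappa>\varepsilon. \tag{9}$$

*(iii) In the setting of (i), suppose that $\tau+1/(\tau\bar u)\le c\theta$. Then $\sigma\ge\theta/2$ during holds, and (4) holds exactly on $[\tau,t_M]$. If also $\sigma(0)\ge2\theta$, then (4) holds on $[0,t_M]$.*

*Proof.* For small $c$, the bound $\kappa\le c$ implies $B\tau\le1/4$ and $\tau\bar u\ge4\pi N$. In Steps 1–3, fix a period with $Q_j\subset\mathcal A_\theta$.

**Step 1 (tracking).** Let $\dot\Phi=\Omega\Phi$ with $\Phi(t_j)=I$. The matrix $\Phi$ is orthogonal, and the planned path is $\hat x=\Phi x(t_j)$. Since

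$$\tfrac{d}{dt}(\Phi^\top x)=\Phi^\top(f_1+u^{\rm nom}+d_1),$$

we have throughout the period

$$\|x(t)-\hat x(t)\|\le B\tau. \tag{10}$$

**Step 2 (first-order bounds).** In mode (a), (6) and (10) give $\sigma\ge\theta$ during the hold. In modes (b) and (c), each target maximizes $\sigma$ at some point of $Q_j\subset\mathcal A_\theta$, because $\sigma-\sigma_0$ does not depend on $x$. Hence $\sigma\ge\theta-L\tau$ during all holds.

The rotations last at most $2\pi N/\bar u$ in total, and during them $\sigma\ge A-C\ge\theta-C$. Therefore

$$\int_{t_j}^{t_{j+1}}\max\{\theta-\sigma,0\}\,dt\le C\Big(\tau^2+\frac1{\bar u}\Big). \tag{11}$$

We claim that also

$$\int_{t_j}^{t_{j+1}}(\sigma-\theta)\,dt\ge-C\kappa\tau. \tag{12}$$

The bounds just obtained prove this in modes (a) and (b).

**Step 3 (cancellation in mode (c)).** The $x$-gradient of $\sigma_0$ vanishes at $(x_i,q^*)$. Also $\sigma(x_i,q^*)=A(q^*)\ge\theta$, and $\|\nabla E\|$ is Lipschitz on $Q_j$. During a hold at $x_i$, Taylor's formula for $\sigma_0$ and (10) thus give

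$$\sigma(t)\ge\theta+p_i\cdot(q(t)-q^*)-C(\tau^2+\nu\tau). \tag{13}$$

Let $s\in[0,\tau']$ measure the hold time elapsed since $t_j$. During a hold at $x_i$, put

$$p(s)=p_i,\qquad v(s)=v_i:=\big(1,F(t_j,x_i,z(t_j))\big).$$

We have $\dot q=v_i+O(\tau+\nu)$ during such a hold, and $\dot q=O(1)$ during rotations. At hold times, therefore,

$$q(t)=q_j+\int_0^sv+O\big(\tau^2+\nu\tau+1/\bar u\big), \tag{14}$$

and the error is $O(\kappa)$.

Both $p$ and $v$ are invariant under $s\mapsto\tau'-s$. Their means are $\bar p$ and $\bar v=\sum_i\lambda_iv_i$. It follows that

$$\int_0^{\tau'}p(s)\cdot\Big(\int_0^sv\Big)ds=\int_0^{\tau'}p(s)\cdot\Big(\int_s^{\tau'}v\Big)ds=\frac{\tau'^2}{2}\,\bar p\cdot\bar v,$$

since the two integrals are equal and their sum is $\tau'^2\,\bar p\cdot\bar v$. Insert (14) into (13) and integrate:

$$\int_{\rm holds}(\sigma-\theta)\,dt\ge\tau'\,\bar p\cdot\Big(q_j+\frac{\tau'}2\bar v-q^*\Big)-C\kappa\tau.$$

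The point $q_j+\tau'\bar v/2$ lies in $Q_j$, so the first term is nonnegative by (7). The rotations contribute at least $-C/\bar u\ge-C\kappa\tau$. This proves (12).

**Step 4 (discounting).** Every subinterval of $[0,t_M]$ consists of whole periods and at most two partial ones. Put $\psi=\sigma-\theta+C\kappa$, with $C$ from (12). By (11) and (12), the integral of $\psi$ over any subinterval is at least $-\Delta$, where $\Delta$ is twice the right side of (11). Fubini's theorem gives

$$\int_s^te^{-\beta(t-a)}\psi(a)\,da=e^{-\beta(t-s)}\int_s^t\psi+\int_s^t\beta e^{-\beta(t-a)}\Big(\int_a^t\psi\Big)da\ge-\Delta,$$

because the weights have total mass one. Integrating (5) now gives (8).

**Step 5 (all time).** Suppose that $Q_0,\dots,Q_{M-1}\subset\mathcal A_\theta$, which is vacuous for $M=0$. Since $\tau^2+1/\bar u\le\kappa$, estimate (8) gives the first inequality of (9) on $[0,t_M]$. Hence

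$$V(h(t))\le V(\min\{h(0),h_c\})+C\kappa.$$

As $|V'|$ is bounded below on $[\ell,\gamma]$, the floor in (9) follows. Thus $h\ge\ell_0-C\kappa-C\tau\ge\ell$ on $Q_M$, provided $c$ is small. Since $\theta\le\theta^*$, we get $Q_M\subset\mathcal A_\theta$. No constant depends on $M$, so induction proves (ii).

**Step 6 (exactness).** Under the hypothesis of (iii), $\kappa\le(1+B)c\theta$. Decrease $c$ so that $L\tau\le\theta/2$, and so that $C\kappa\le\theta/2$ in (8). Step 2 then gives $\sigma\ge\theta/2$ during holds.

For $t\ge\tau$ we have $(1-e^{-\beta t})/\beta\ge e^{-\beta}\tau$. So (8) gives

$$E(t)-e^{-\beta t}E(0)\le-\tfrac12e^{-\beta}\theta\tau+Cc\,\theta\tau\le0$$

for small $c$. If $\sigma(0)\ge2\theta$, then $x(0)\in K_0$. The first period is then a single hold, on which (5) gives (3). ∎

### B. Relation to the Local BLF Certificate

In this subsection there are no disturbances and $u^{\rm nom}=0$. In the notation of [1], our surplus is $|V'(h)|(h_1-\rho(h))$, and its $x$-gradient is $|V'(h)|L_gh_1$. Every state certified by [1, Theorem 1] therefore has $\sigma\ge0$ and $\nabla_x\sigma\ne0$, and hence $A>0$. The next result continues (4) from any such state, whether or not the trajectory later leaves $\mathcal D$. It makes no global assumption on $A$.

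**Corollary 1 (Continuation until authority is exhausted).** *Let $f_1,F\in C^1$, $h_0\in C^2$ and $h(0)>\varepsilon$. Suppose that initially either $\sigma>0$, or $\sigma=0$ and $\nabla_x\sigma\neq0$. Then some locally bounded input gives (4) on an interval $[0,T)$, where either $T=\infty$ or $A(q(t))\to0$ as $t\to T$.*

*Proof.* If $\sigma(0)=0$, a large multiple of $\nabla_x\sigma$, applied briefly, makes $\sigma$ strictly increase. So we may assume $\sigma(0)>0$. Take $\varepsilon<\ell<\ell_0=\min\{h(0),h_c\}$.

We work in stages, starting at $s_0=0$. At time $s_i$, put $\theta_i=\min\{2^{-i},\sigma(s_i)/2\}$. Run Algorithm 1 with $r=1$ and parameters as in Theorem 1(iii), using the regularity bounds on $[s_i,s_i+2]$. Take $\tau$ so small that windows centred in $\{h\ge\ell_0\}$ lie in $\{h\ge\ell\}$. By (6), the first window lies in $\mathcal A_{\theta_i}$.

End the stage at the first sampling time $s_{i+1}$ at which either $s_{i+1}\ge s_i+1$ or the next window is not contained in $\mathcal A_{\theta_i}$. The stage ends with a hold, so $\sigma(s_{i+1})>0$. The exact envelopes of successive stages combine to give (4).

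If $s_i\uparrow T<\infty$, all late stages end for the second reason. Then (6) gives $0<A(q(s_{i+1}))\le2\theta_i\to0$. Since $q(t)$ is Lipschitz and $A$ is continuous, $A(q(t))\to0$. ∎

### C. The Single-Head Case

Consider (2) with $H=1$, where $P$, $U$ and $f_{\rm ff}$ are bounded and Lipschitz. Regard $\nabla E$ as a tangent vector at $y_k$, and put

$$a=P^\top y_k,\qquad b=-U^\top\nabla E,\qquad b_0=\theta+\beta E+\nu\|\nabla E\|+\nabla E\cdot f_{\rm ff}(t,y_k),$$

$$g(x)=e^{a\cdot x}(b\cdot x-b_0),\qquad g_+=\max_{\mathbb S}g,\qquad g_-=\min_{\mathbb S}g.$$

For fixed $\theta$, these data depend only on $(t,y_k)$. Substitution in (2) gives

$$\sigma-\theta=\frac{\sum_{j=1}^kg(y_j)}{\sum_{j=1}^ke^{a\cdot y_j}}. \tag{15}$$

**Lemma 2 (Paths to the maximum).** *Let $n\ge2$ and $g_+\ge0$. Any $x_0\in\mathbb S$ can be moved to a maximizer of $g$ by two plane rotations of angle at most $\pi$, along which*

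$$g_+-g\le e^{2\|a\|}\big(g_+-g(x_0)\big).$$

*If $g(x_0)>0$, then $g\ge g(x_0)$ along this path.*

*Proof.* Choose orthonormal $e,e'$ with $b=\|b\|e$ and $a=a_1e+a_2e'$, where $a_2\ge0$. Put $X(s)=se+\sqrt{1-s^2}\,e'$ and $s_0=e\cdot x_0$.

Since $\dim e^\perp\ge2$, a shortest rotation fixing $e$ takes $x_0$ to $X(s_0)$. Along it, $b\cdot x$ is constant and $a\cdot x$ is nondecreasing. Applying the same rotation procedure to a maximizer shows that some $X(s^*)$ is a maximizer, with $\|b\|s^*\ge b_0$. The second rotation follows $X$ from $s_0$ to $s^*$.

Suppose $g(x_0)>0$. The first rotation does not decrease $g$. Along the second, the function

$$\log g(X(s))=a_1s+a_2\sqrt{1-s^2}+\log(\|b\|s-b_0)$$

is concave and maximal at $s^*$. Hence $g\ge g(x_0)$ throughout.

Suppose $g(x_0)\le0$. Then $\|b\|s_0\le b_0\le\|b\|s^*$, so $b\cdot x\ge b\cdot x_0$ along the path. This gives

$$g(x)\ge e^{a\cdot(x-x_0)}g(x_0)\ge e^{2\|a\|}g(x_0).$$

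The claim follows because $g_+\ge0$. ∎

**Theorem 2 (One head).** *Let Assumption 1 hold for this model, and let $\theta\ge0$.*

*(i) We have $\theta^*\ge\theta$ if and only if, for all $t\ge0$ and all $y_k$ with $h\ge\ell$,*

$$g_++(k-2)g_-+g(y_k)\ge0. \tag{16}$$

*(ii) Assume (16), $n\ge2$, $h(0)\ge\ell_0$ and $\bar u\ge C$. There is a sampled law with $\|u-u^{\rm nom}\|\le\bar u$, reading only the first and last tokens, that gives $\sigma\ge\theta-C/\bar u$ for all $t\ge2\pi/\bar u$. It gives (9) with $1/\bar u$ in place of $\kappa$.*

*(iii) If moreover $\sigma(0)\ge\theta>0$, $g(x(0))>0$ and $\bar u\ge C/\theta$, this law gives the pointwise decay (3) for almost every $t\ge0$.*

*Proof.* For (i), maximize the numerator of (15) over $y_1$ and minimize it over $y_2,\dots,y_{k-1}$.

For (ii), note that (16) implies $g_+\ge0$. Take $\tau=2\pi/\bar u$. At each $t_j$, freeze $g$ and schedule the two rotations of Lemma 2. While $h\ge\ell$, both $g$ and $g_+$ are uniformly Lipschitz in their arguments, including $(t,y_k)$.

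By (10), $g_+-g(x)\le C\tau$ at the end of every period. Lemma 2 and (10) extend this bound, with a larger fixed constant, over the following period. The denominator of (15) is bounded below, so (16) gives $\sigma\ge\theta-C\tau$ for $t\ge\tau$.

On $[0,\tau]$ we have $\sigma\ge-C$. Integrating (5) therefore gives (9) with error $C\tau$. For large $\bar u$ this keeps $h$ above $\ell$, so the argument applies for all time.

For (iii), the last assertion of Lemma 2 and (10) show that the numerator of (15) is at least $-C\tau$ on the first period too. Thus $\sigma\ge\theta-C\tau\ge0$ at all times. ∎

**Context length.** Take $\theta=0$. If $g_-<0$ at some $(t,y_k)$ with $h\ge\ell$, then the authority is negative for some context as soon as $k>2+(g_++g(y_k))/|g_-|$.

### D. Main Safety Guarantee

**Corollary 2 (Exact criterion and rates).** *Under Assumption 1, the following are equivalent.*

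- *(A) $A(t,z)\ge0$ whenever $t\ge0$ and $h(z)>\varepsilon$.*
- *(B) For every initial time $s$, initial state with $h>\varepsilon$, and $\eta>0$, some bounded causal control law gives $E(t)\le e^{-\beta(t-s)}E(s)+\eta$ for all $t\ge s$ and all admissible disturbances.*

*If (A) fails, then (B) fails even for unbounded inputs.*

*Moreover, let $\theta^*\ge0$ and $h(0)\ge\ell_0$. For large $\bar u$, Algorithm 1 achieves the following for all $t\ge0$.*

1. *The errors in (9) are at most $C\bar u^{-1/2}$.*
2. *If $r=2$ and $\nu=0$, they are at most $C\bar u^{-2/3}$.*
3. *If $0<\theta\le\min\{1,\theta^*,\sigma(0)/2\}$ and $\bar u\ge C\theta^{-2}$, then (4) holds exactly.*
4. *If $r=2$, $\nu=0$, $0<\theta\le\min\{1,\theta^*,-E(0)\}$ and $\bar u\ge C\theta^{-3/2}$, then $h\ge h_c$.*

*Proof.* For items 1 and 3, use Theorem 1 with $\tau=\bar u^{-1/2}$. For items 2 and 4, take $\tau=\bar u^{-1/3}$, so that $\kappa=2\bar u^{-2/3}$. In item 4, estimate (8) gives

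$$E(t)\le-\theta\min\{1,1/\beta\}+C\kappa\le0.$$

Item 1, applied from time $s$ with suitable levels $\ell,\ell_0$, shows that (A) implies (B).

Conversely, suppose $A(s,z_0)=-2a<0$. Let $e$ be the unit vector along $\nabla E(z_0)$, or $e=0$ if that gradient vanishes. Choose $d_z=\nu\Pi_ze$. By continuity and compactness of $\mathbb S$, we have $\dot E+\beta E\ge a$ on a neighbourhood of $(s,z_0)$, for every position of $x$.

Since $\|\dot z\|\le B$, a trajectory starting at $(s,z_0)$ stays in this neighbourhood for a time $T>0$ that does not depend on the input. Hence

$$E(s+T)\ge e^{-\beta T}E(s)+a(1-e^{-\beta T})/\beta,$$

which contradicts (B) for small $\eta$. ∎

Condition (A) includes the term $\nu\|\nabla E\|$, so it also determines exactly which sizes of unmatched disturbance are compatible with (B). The equivalence concerns all initial states together. Individual states may remain safe when (A) fails.

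## V. Sharpness Results

Let $n\ge2$ and $k=H=2$, with no disturbances and $u^{\rm nom}=0$. Take orthonormal vectors $e_1,e_2,e_3$. In (2), use the constant weights

$$P_\pm=\pm2e_3e_2^\top,\qquad U_\pm=\mu(e_2\pm e_1)e_2^\top,\qquad f_{\rm ff}=e_3-\mu\tanh(1)\,e_1,$$

where $\mu>0$ is a small absolute constant fixed in the proof. Write

$$(\xi,\zeta,\omega)=(e_1\cdot y_2,\ e_2\cdot y_2,\ e_3\cdot y_2),\qquad \chi=e_2\cdot x.$$

Let $h_0=\sqrt2-\xi-\omega$ and $\gamma=\sqrt2$, so that $h=\xi+\omega$. Set $\varepsilon=1/2$, $\beta=1$, $\ell=3/5$, $\ell_0=3/4$, and $h_c=1-\vartheta$ with $0\le\vartheta\le1/4$. Let $V$ be convex, as both the logarithmic and the power BLF of [1] are.

**Theorem 3 (Optimality of the exponent).** *This transformer satisfies Assumption 1 with $r=2$, condition (A), and $\theta^*\ge c\vartheta$. Let $y_2(0)=e_3$, so that $h(0)=1$, and let $x(0)$ be arbitrary.*

*(i) For $\bar u\ge1$, every measurable input with $\|u\|\le\bar u$ gives*

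$$\min_{0\le t\le1}h(t)\le1-c\,\bar u^{-2/3}.$$

*(ii) For small $\vartheta>0$, no continuous path of the first token gives the pointwise decay (3) on $[0,1]$. This remains true under sufficiently small changes of the weights.*

*Proof.* **Step 1 (dynamics).** The two heads give the first token the attention weights $\frac12\big(1\pm\tanh(\omega(\chi-\zeta))\big)$. Summing their outputs gives

$$\dot y_2=\Pi_{y_2}\big(e_3+\mu(\chi+\zeta)e_2+\mu Je_1\big),\qquad J=(\chi-\zeta)\tanh(\omega(\chi-\zeta))-\tanh1.$$

Consequently,

$$\dot h=1-h+h(1-\omega)+\mu G,\qquad G=J(1-h\xi)-h\zeta(\chi+\zeta), \tag{17}$$

$$\dot\zeta=\mu\chi-\omega\zeta+O(\mu|\zeta|). \tag{18}$$

All $O$-constants in Steps 1–3 are absolute.

**Step 2 (authority).** Let bars denote averages over $\chi=\pm1$. The function $\bar J(\zeta,\omega)$ is smooth, even in $\zeta$, and zero at $(0,1)$. Since $\zeta^2\le2(1-\omega)$, we obtain

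$$\bar G=\bar J(1-h\xi)-h\zeta^2=O(1-\omega).$$

For small $\mu$ and $h\ge1/2$, equation (17) then gives $\max_x\dot h\ge1-h$. Convexity of $V$ gives $w(h)\le h_c-h$. Hence $A\ge|V'(h)|\vartheta$, which proves (A) and $\theta^*\ge c\vartheta$.

**Step 3 (a dissipation inequality).** The token $y_2$ stays in the span of $e_1,e_2,e_3$, because its other coordinates solve homogeneous linear equations with zero initial data. Put $\varrho=h-1$ and $R^2=\varrho^2+\zeta^2$. Near $e_3$, the pair $(\varrho,\zeta)$ is a coordinate system on this two-sphere, with

$$\xi=O(R),\qquad 1-\omega=\tfrac12R^2+O(R^3).$$

Let $\phi(s)=s\tanh s$ and $\Lambda=1+\phi'(1)$, so that $\Lambda>2.18$. Expansion gives

$$G=-\big(\phi(1)-\phi(\chi)\big)(1-h\xi)-\big(\phi'(\chi)-\phi'(1)\chi\big)\zeta-\Lambda\chi\zeta+O(R^2).$$

Here $\phi(1)-\phi(\chi)\ge(1-|\chi|)\tanh1\ge\frac38(1-\chi^2)$. The function $\phi'(\chi)-\phi'(1)\chi$ vanishes at $\pm1$, so it is $O(1-\chi^2)$. On a small coordinate disc $R\le R_0\le1$, we therefore have

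$$G\le-\tfrac14(1-\chi^2)-\Lambda\chi\zeta+O(R^2),\qquad h(1-\omega)\le\tfrac34R^2,\qquad \Lambda\omega\ge2. \tag{19}$$

Put $\Psi=\varrho+\Lambda\zeta^2/2$. When (17)–(19) are combined, the terms $\pm\mu\Lambda\chi\zeta$ cancel. Fix $\mu$ so small that Step 2 applies and the remaining $O(\mu R^2)$ terms are at most $R^2/4$. Then, on the disc,

$$\dot\Psi\le-\varrho+\varrho^2-\zeta^2-\frac\mu4(1-\chi^2). \tag{20}$$

**Step 4 (consequences of a small loss).** Let $x(\cdot)$ be continuous, and suppose $h\ge1-\eta$ on $[0,1]$, where $0\le\eta\le\eta_0$ and $\eta_0$ is small. On the disc we have $-\varrho+\varrho^2\le2\eta$. Since $\Psi(0)=0$, integration of (20) gives, for $t\le1$ up to the first exit from the disc,

$$-\eta\le\varrho\le2\eta,\qquad \zeta^2\le3\eta,\qquad \int_0^t\Big(\zeta^2+\frac\mu4(1-\chi^2)\Big)\le3\eta. \tag{21}$$

For small $\eta_0$ these bounds exclude an exit, so they hold on $[0,1]$. Decreasing $\eta_0$ again, (18) gives

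$$|\dot\zeta-\mu\chi|\le\mu/4\quad\text{on }[0,1]. \tag{22}$$

**Step 5 (proof of (i)).** Let $\eta=1-\min_{[0,1]}h$. The claim is immediate if $\eta>\eta_0$, so assume $\eta\le\eta_0$. We have $|\dot\chi|\le D:=\bar u+B$. Divide $[0,1]$ into $M=\lceil D^{1/3}\rceil\le2D^{1/3}$ equal intervals. Each interval $I$ is of one of two types.

- If $|\chi|\ge1/2$ throughout $I$, then (22) shows that $\zeta$ is monotone on $I$ with $|\dot\zeta|\ge\mu/4$. Hence $\int_I\zeta^2\ge\mu^2/(192M^3)$.
- Otherwise $|\chi|\le3/4$ on a subinterval of $I$ of length $1/(4D)$. Hence $\int_I\frac\mu4(1-\chi^2)\ge7\mu/(256D)$.

Each interval thus contributes at least $c/D$ to the integral in (21). So $3\eta\ge cM/D\ge cD^{-2/3}$, which proves (i).

**Step 6 (proof of (ii)).** We rule out the weaker conditions

$$h\ge1-2\vartheta,\qquad \dot h\ge w(h)-\vartheta\qquad\text{on }[0,1]. \tag{23}$$

Assume (23), and apply Step 4 with $\eta=2\vartheta$. Then $|h-h_c|\le5\vartheta$, so $\dot h\ge-C\vartheta$. On the other hand, (17), (19) and (21) give

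$$\dot h\le-\frac\mu4(1-\chi^2)+C\sqrt\vartheta.$$

For small $\vartheta$ this forces $|\chi|\ge1/2$ on $[0,1]$. By continuity $\chi$ keeps its sign, and (22) gives $|\zeta(1)|\ge\mu/4$. This contradicts $\zeta^2\le6\vartheta$.

Finally, suppose that a path $x(\cdot)$ gives (3) on $[0,1]$ for slightly changed weights. Drive the original model with the same path. By Grönwall's inequality, $y_2$ and $\dot y_2$ change by amounts that tend to zero with the perturbation, uniformly over all paths. The original model would then satisfy (23), which is impossible. ∎

**Matching bounds.** For $\vartheta=0$, Corollary 2 and Theorem 3 show that the least possible loss from the floor in (4) lies between $c\bar u^{-2/3}$ and $C\bar u^{-2/3}$ for large $\bar u$. For small $\vartheta>0$, both $\theta^*$ and $-E(0)$ are at least $c\vartheta$. The least input bound that keeps $h\ge h_c$ for all time therefore has exact order $\vartheta^{-3/2}$.

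**Separation from the local certificate.** Fix a small $\vartheta>0$ and take $x(0)=e_2$. Then $\dot h(0)=0>w(1)$, so the initial rate is strictly compatible, and $\nabla h(e_3)\ne0$. The inequalities $\sigma(0)>0$ and $\theta^*>0$ persist for nearby weights.

At any fixed state, the attention Jacobian is surjective for almost every $(P,U)$ [2, Proposition 3.1]. For almost all nearby weights, the hypotheses of [1, Theorem 1] therefore hold around the initial state. Yet by Theorem 3(ii), no trajectory certified by that theorem extends over $[0,1]$, whatever the choice of $\mathcal D$. For the same weights, Corollary 2 gives (4) exactly, for all time, with a bounded sampled input.

## VI. Conclusion

For the continuous-time model under Assumption 1, nonnegative first-token authority is exactly the condition for maintaining the BLF envelope, with arbitrarily small error, from all states inside the margin. Uniform slack and a strictly compatible initial rate remove the error with bounded sampled inputs. For smooth data and first-token disturbances, the worst-case loss has order $\bar u^{-2/3}$. When $n\ge2$, two heads attain this order, while one head allows $O(1/\bar u)$.

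We have not shown that the exponent $1/2$ for Lipschitz data or the single-head rate is optimal. Our constants depend on dimension and context length, and efficient target selection for many heads remains open.
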